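# Multiscale Masked Bayesian Neural Networks: Exact Minimax Posterior Concentration beyond the $L_2$ Norm

Claude

*Autonomous unpublished manuscript*

## Abstract

Kong et al. (2023) proved that the posterior of a node-sparse Bayesian neural network concentrates around a $\beta$-Hölder regression function of $d$ variables at the minimax $L_2$ rate, up to a logarithmic factor, for every design and unknown $\beta<d$. We combine their masked networks across amplitude scales and prove a stronger theorem for the resulting prior. For every $\beta>0$ and every design, the ordinary, untempered posterior concentrates at the rate $n^{-\beta/(2\beta+d)}$, without a logarithmic factor, in every $L_q$ norm with $q<2+d/\beta$. No procedure achieves this uniformly over designs when $q>2+d/\beta$. The noise variance is recovered at the square of this rate, or at $n^{-1/2}$ if that is slower. The prior uses no bound on the smoothness, the regression function or the variance. The results extend to classification and to hierarchical compositions.

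## 1. Introduction

A basic guarantee for a Bayesian neural network (BNN) is that posterior draws approach the true function at the best possible rate, although the prior does not know how smooth that function is.

Polson and Ročková (2018) gave such a guarantee, up to logarithms, for edge-sparse networks. Kong et al. (2023) obtained one for node-sparse networks through the masked BNN (mBNN). Later results cover general weight priors (Kong and Kim, 2025), heavy-tailed weights (Castillo and Egels, 2025), anisotropic Besov classes (Lee et al., 2025) and priors that do not depend on the sample size (Nguyen et al., 2026).

These results control the mean squared error under the design distribution. That leaves room for large errors on small sets: for bounded functions, an $L_2$ rate $\varepsilon_n$ implies only the rate $\varepsilon_n^{2/q}$ in $L_q$, $q>2$. The usual testing arguments are poorly suited to closing such gaps (Hoffmann et al., 2015).

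In this paper we control the whole distribution of the error of a posterior draw. Our prior adds up masked networks truncated at geometrically decreasing amplitudes, and it charges more for a node that can move the output further. The contributions are the following.

- The ordinary posterior attains the exact minimax rate, adaptively, in all $L_q$ norms with $q<2+d/\beta$. A lower bound shows that this threshold is sharp.
- The rate for the noise variance improves polynomially, and it is parametric for $\beta\ge d/2$.
- Three requirements of Kong et al. (2023) disappear: $\beta<d$, a known bound on the regression function, and a known bound on the variance.

## 2. Preliminaries

### 2.1. Notation

Let $\mathcal X=[-1,1]^d$, $\rho(z)=\max(z,0)$, $\log_+z=\max(\log z,0)$ and $\phi(z)=(1+e^{-z})^{-1}$. Truncation to $[-b,b]$ is denoted by $T_b$. For a probability measure $P$ on $\mathcal X$, put $\|f\|_{q,P}=(\int|f|^q\,dP)^{1/q}$.

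For $\beta,R>0$, let $\underline\beta=\lceil\beta\rceil-1$. The Hölder ball $\mathcal H_d^\beta(R)$ consists of the functions whose partial derivatives of order at most $\underline\beta$ are bounded by $R$, and whose partial derivatives of order $\underline\beta$ are $(\beta-\underline\beta)$-Hölder with constant $R$ in the maximum norm. Each function in the Hölder class of Kong et al. (2023) lies in one of these balls.

### 2.2. Data generating process

The sample $\mathcal D^{(n)}=\{(X_i,Y_i)\}_{i\le n}$ is i.i.d. with joint law $\mathbb P_0^n$. The design distribution $P_X$ is an arbitrary probability measure on $\mathcal X$. In regression,
$$Y\mid X\sim N(f_0(X),\sigma_0^2),\tag{1}$$
where $f_0$ and $\sigma_0^2>0$ are unknown. In binary classification,
$$Y\mid X\sim\operatorname{Bernoulli}(\phi(f_0(X))).\tag{2}$$

## 3. Multiscale Masked Bayesian Neural Network

### 3.1. Masked deep neural network

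Our building block is the masked deep neural network (mDNN) of Kong et al. (2023). It has $L_n=\lceil\log n\rceil$ hidden layers of $p_n=\lceil\sqrt n\rceil$ nodes and computes
$$g=A_{L_n+1}\circ\rho_{m^{(L_n)}}\circ A_{L_n}\circ\cdots\circ\rho_{m^{(1)}}\circ A_1:\mathcal X\to\mathbb R.$$
Here the $A_l$ are affine maps, $m^{(l)}\in\{0,1\}^{p_n}$ is a mask, and $\rho_m(z)=m\odot\rho(z)$ is the coordinatewise product. Let $s^{(l)}\in\{1,\dots,p_n\}$ be the number of ones in $m^{(l)}$. Then $g$ is an ordinary ReLU network with widths $s^{(1)},\dots,s^{(L_n)}$. We define its *size* by
$$\kappa(g)=(\log n)^2\sum_{l=1}^{L_n}(s^{(l)})^2 .$$

### 3.2. Multiscale masked network

Put $t_j=4^{-j}$ for $j\ge0$. The truncation levels are $b_0=\log n$ and $b_j=t_j$ for $j\ge1$.

Take a finite rooted ordered tree in which every vertex $v$ carries an mDNN $g_v$. A vertex $v$ with children $v_0,\dots,v_{m-1}$, where $m\ge0$, computes
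$$h_v=g_v+\sum_{i=0}^{m-1}T_{b_i}(h_{v_i}).$$
A *multiscale masked network* is an ordered forest of $J+1$ such trees, with $J=\lceil\log n\rceil$. If their roots compute $h_0,\dots,h_J$, the output is
$$f=\sum_{j=0}^JT_{b_j}(h_j).\tag{3}$$
When no root has children, $f$ is simply a sum of truncated mDNNs. In all cases $f$ is a ReLU network, because $T_b(z)=\rho(z+b)-\rho(z-b)-b$.

Let $K_j$ be the sum of $\kappa(g_v)$ over the vertices of tree $j$.

### 3.3. Prior and posterior distribution

An *architecture* consists of the shape of the forest and the widths at all its vertices. Fix any $\lambda>0$. The prior probability of an architecture is proportional to $e^{-\lambda\operatorname{Pen}}$, where
$$\operatorname{Pen}=\sum_{j=0}^J\operatorname{pen}_j(K_j),\qquad \operatorname{pen}_j(K)=K\Big\{1+\log_+^2\frac{nt_j^2}{K}\Big\}.\tag{4}$$
These weights are summable for all large $n$ by Lemma A.3.

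Given the architecture, the remaining variables are independent:

- Each mask is uniform among those with the prescribed number of ones.
- Each weight and bias has a fixed density $\mathfrak p$, conditioned on $[-n,n]$. We assume only that $\mathfrak p$ is bounded away from zero on $[-2,2]$. Gaussian, Laplace and Cauchy densities qualify.
- In regression, $\sigma^2$ has a fixed density $\pi$ on $(0,\infty)$ that is continuous and positive at $\sigma_0^2$.

Write $w$ for the full parameter. Let $\mathcal L(w)$ be the likelihood of (1) or (2), with $f$ given by (3). The posterior is the usual one,
$$\Pi_n(dw\mid\mathcal D^{(n)})\propto\mathcal L(w)\,\Pi_n(dw).$$

### 3.4. Comparison with the mBNN

The mBNN uses one mDNN, one truncation and the penalty $(\lambda\log n)^5\sum_l(s^{(l)})^2$. Under (4), a subnetwork becomes cheaper when it is placed behind a tighter truncation. The trees make it possible to move a subnetwork there without duplicating it. Our proof uses this move to improve both the fit and the prior weight of any network that errs too much at a given amplitude.

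Sums of bounded increments come from chaining, and Gaillard and Gerchinovitz (2015), among others, use them to build predictors. The form of (4) resembles the complexity priors of Castillo and van der Vaart (2012).

## 4. Theoretical optimalities

Throughout this section $\beta,R>0$ are arbitrary, $f_0\in\mathcal H_d^\beta(R)$, and
$$q_*=2+\frac d\beta,\qquad\varepsilon_n=n^{-1/q_*}=n^{-\beta/(2\beta+d)}.$$
Posterior probabilities converge in $\mathbb P_0^n$-probability. The convergence and all constants are uniform over $f_0\in\mathcal H_d^\beta(R)$ and over $P_X$.

### 4.1. Posterior concentration rate for nonparametric regression

**Theorem 4.1 (Posterior concentration for regression).** *Consider model (1) and the prior of Section 3.3.*

*(a) For every $1\le q<q_*$ there is a constant $M_q$ such that*
$$\Pi_n\big(\|f-f_0\|_{q,P_X}>M_q\,\varepsilon_n\bigm|\mathcal D^{(n)}\big)\to0 .$$

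*(b) For every $M_n\to\infty$,*
$$\Pi_n\big(|\sigma^2-\sigma_0^2|>M_n(\varepsilon_n^2+n^{-1/2})\bigm|\mathcal D^{(n)}\big)\to0 .$$

*(c) There is a constant $M$ such that, with posterior probability tending to one,*
$$P_X\big(|f-f_0|>u\varepsilon_n\big)\le Mu^{-q_*}\log^5(eu)\qquad\text{for all }1\le u\le\varepsilon_n^{-1}.\tag{5}$$

Part (c) also covers larger exponents and changes of the test distribution.

**Corollary 4.2.** *Fix $q\in[q_*,\infty)$ and $\delta\in(0,1)$. There is a constant $C$ such that the following hold with posterior probability tending to one.*

*(a) $\|f-f_0\|_{q,P_X}\le Cn^{-1/q}(\log n)^{1+5/q}$.*

*(b) For all $1\le\Lambda\le n^{1-\delta}$ and all probability measures $Q\le\Lambda P_X$,*
$$\|f-f_0\|_{2,Q}\le C\big\{\Lambda\log^5(e\Lambda)/n\big\}^{\beta/(2\beta+d)}.$$

**Comparison with other works.** Theorem 4.1 of Kong et al. (2023) bounds $\|f-f_0\|_{2,P_X}+|\sigma^2-\sigma_0^2|$ at the rate $\varepsilon_n\log^\gamma n$ with $\gamma>5/2$. The exponent is $\gamma>2$ in Kong and Kim (2025) and $\gamma=3/2$ in Lee et al. (2025). Nguyen et al. (2026) reach $\gamma=\beta/(2\beta+d)$ for tempered posteriors of shallow networks with $\beta\le1$. Nagler (2026) removes the logarithm for least squares, with a network size chosen using $\beta$; we rely on his approximation theorem. All these bounds concern $q=2$. For $2<q<q_*$, part (a) improves on what they imply by a power of $n$.

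Posterior rates in stronger norms were developed by Giné and Nickl (2011), Castillo (2014) and Hoffmann et al. (2015), mainly for priors built on basis expansions in white noise and density models. The threshold $\beta=d/2$ in part (b) also appears in de Jonge and van Zanten (2013). Ma et al. (2023) obtain the effective sample size $n/\Lambda$ of Corollary 4.2 for kernel ridge regression tuned to $\Lambda$.

Our proof compares a fit with a modification lying between it and the truth. Schmidt-Hieber and Zamolodtchikov (2024) use this idea for univariate Lipschitz least squares, and changes of variables inside the posterior are central to Castillo (2014). The step specific to this paper is that the modification also lowers the penalty, by enough to pay for the entropy at the next scale.

### 4.2. Posterior concentration rate for binary classification

**Theorem 4.3 (Posterior concentration for classification).** *In model (2), parts (a) and (c) of Theorem 4.1 and Corollary 4.2 hold for $f-f_0$, and hence for $\phi\circ f-\phi\circ f_0$.*

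*Suppose also that $P_X(0<|f_0|\le t)\le C_\alpha t^\alpha$ for all $t>0$, with $\alpha\ge0$. Then, with posterior probability tending to one, the excess misclassification risk of $\mathbb I(f>0)$ is at most*
$$C\big(\log^5n/n\big)^{(1+\alpha)\beta/\{(2+\alpha)\beta+d\}},$$
*where $C$ may also depend on $\alpha$ and $C_\alpha$.*

This is the minimax exponent found by Audibert and Tsybakov (2007) when the design density is not bounded below.

### 4.3. Guaranteed sparsity

**Theorem 4.4 (Guaranteed sparsity).** *In both models there is a constant $M$ such that, with posterior probability tending to one,*
$$\sum_v\sum_{l=1}^{L_n}(s_v^{(l)})^2\le M\,\frac{n^{d/(2\beta+d)}}{\log^2n},$$
*where $v$ runs over the whole forest.*

For comparison, Kong et al. (2023) bound each single squared width by a multiple of $n^{d/(2\beta+d)}\log n$.

### 4.4. Sharpness of the exponent

**Theorem 4.5 (Lower bound).** *In both models there is $c>0$ with the following property. For every $n$ and every $1\le u\le\varepsilon_n^{-1}$ there is a design $P_X$ such that every estimator $\hat f$, possibly randomized, satisfies*
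$$\sup_{f_0\in\mathcal H_d^\beta(R)}\mathbb P_0^n\Big\{P_X\big(|\hat f-f_0|\ge cu\varepsilon_n\big)\ge cu^{-q_*}\Big\}\ge\frac17 .$$

Thus (5) is optimal at every $u$, up to the factor $\log^5(eu)$. The choice $u=1$ shows that the rate in Theorem 4.1(a) is exactly minimax. The choice $u=\varepsilon_n^{-1}$ forces an $L_q$ error of order $n^{-1/q}$, which exceeds $\varepsilon_n$ by a power of $n$ when $q>q_*$.

## 5. Discussion

Making the price of a node depend on its amplitude gives an ordinary posterior that is exactly minimax well beyond the $L_2$ norm. The result concerns the multiscale prior; we do not claim it for a single mDNN.

We do not know whether the logarithms in (5), or at the endpoint $q=q_*$, can be removed. The designs in Theorem 4.5 are irregular, so that theorem does not rule out a wider range of $q$ for regular designs. We also do not provide a sampler. Extending the birth and death moves of Kong et al. (2023) to forests is a natural next step.

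## A. Proofs for Main Theorems

### A.1. Additional notations

The upper bounds use smoothness only through the following property, where $\zeta>0$.

**Condition A($\zeta$).** There is a constant $C_0$ such that $\|f_0\|_\infty\le C_0$ and the following holds. For all $n\ge C_0$ and all integers $W\ge2$, some ReLU network $G$ with $L_n$ hidden layers, widths at most $C_0W$ and parameters in $[-1,1]$ satisfies
$$\|G-f_0\|_\infty\le C_0(W^2L_n^2\log W)^{-1/\zeta}.$$

We work under this condition, with
$$q_*=2+\zeta,\qquad\varepsilon_n=n^{-1/q_*},\qquad N=n\varepsilon_n^2=\varepsilon_n^{-\zeta}.$$
Positive constants $c,C$ may change from line to line. They depend only on $d,\zeta,C_0,\sigma_0,\lambda,\mathfrak p,\pi$, and on $q,\delta,\alpha,C_\alpha$ where these occur. We take $n$ large in terms of the same quantities.

Put $u_j=t_j/\varepsilon_n$, and let $j_*$ be the largest $j$ with $u_j\ge1$. Then $j_*<J$ and $u_{j_*}<4$. For $0\le j\le j_*$ define
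$$a_j=\log(eu_j),\qquad k_j=t_j^{-\zeta}a_j^5 .$$
For $i\le j$ we have $a_j\le a_i\le\{1+2(j-i)\}a_j$. Hence
$$\sum_{i\le j}k_i\le Ck_j,\qquad k_j\le4^\zeta k_{j-1},\qquad k_j\ge ck_0\ge c\log^5n,\qquad k_{j_*}\le CN.\tag{A.1}$$

For a parameter $w$, write
$$f^{(j)}=\sum_{i\le j}T_{b_i}(h_i),\qquad S_j=\sum_{i\le j}K_i .$$
Then $\|f^{(j)}\|_\infty\le\log n+1$, $\|f-f^{(j)}\|_\infty\le t_j/3$ and $S_j\ge\log^3n$.

Let $\mu$ be counting measure on architectures, combined with the conditional prior law of the masks, weights and variance. The prior is proportional to $e^{-\lambda\operatorname{Pen}}\,d\mu$.

Let $\ell_n(f)$ be the log-likelihood of a function $f$, evaluated at $\sigma^2=\sigma_0^2$ in regression. In both models it is a sum of concave functions of the values $f(X_i)$.

We need three properties of (4). First, $\operatorname{pen}_j$ is nondecreasing, since its derivative is $\{1-\log_+(nt_j^2/K)\}^2$. Second, it is subadditive, since $\operatorname{pen}_j(K)/K$ is nonincreasing. Third, $\log^2(16x)-\log^2x\ge\log x$ for $x\ge1$, so
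$$\operatorname{pen}_i(K)-\operatorname{pen}_j(K)\ge K\log\frac{nt_j^2}{K}\qquad\text{if }i<j\text{ and }K\le nt_j^2.\tag{A.2}$$

### A.2. Auxiliary lemmas

We quote one approximation theorem.

**Lemma A.1 (Theorem 3.1 of Nagler, 2026).** *For $\beta>0$ and $d\in\mathbb N$ there are $A\in\mathbb N$ and $C\ge1$ with the following property. For all integers $W\ge2$ and $L\ge1$, every function in the unit $\beta$-Hölder ball on $[0,1]^d$ is within uniform distance $C(W^2L^2\log W)^{-\beta/d}$ of a ReLU network with $AL$ hidden layers, widths at most $AW$ and parameters in $[-1,1]$.*

It follows that $\mathcal H_d^\beta(R)$ satisfies Condition A($d/\beta$) with a common $C_0$. Choose $m\in\mathbb N$ with $2^m\ge2^\beta R$, and apply the lemma to $y\mapsto2^{-m}f_0(2y-\mathbf 1)$ with $L=\lfloor L_n/(2A)\rfloor$. One initial layer computes $y=\rho((x+\mathbf 1)/2)$. From a hidden layer $(\rho(z),\rho(z),\rho(-z),\rho(-z))$, the next layer can read either $2z$ or $z$ with weights in $\{0,\pm1\}$. Such layers restore the factor $2^m$ and pad the depth to $L_n$.

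The next lemma provides an approximation at each amplitude.

**Lemma A.2.** *There are deterministic functions $G_{-1}=0,G_0,\dots,G_{j_*}$ such that, for $0\le j\le j_*$,*
$$\|G_j-f_0\|_\infty\le t_j/8,\qquad\|G_j-G_{j-1}\|_\infty\le b_j .$$
*Moreover, $G_j-G_{j-1}$ and $-G_{j-1}$ are computed by mDNNs with parameters in $[-2,2]$ whose sizes $\kappa$ satisfy $\kappa\le\operatorname{pen}_j(\kappa)\le Ck_j$.*

*Proof.* Apply Condition A($\zeta$) as follows, with $C$ sufficiently large.

- If $t_j\le\sqrt{\varepsilon_n}$, take $W=\lceil Ct_j^{-\zeta/2}(\log n)^{-3/2}\rceil$. Here $\log W\ge c\log n$.
- Otherwise take $W=\lceil Ct_j^{-\zeta/2}\rceil$. Here $a_j\ge c\log n$.

In both cases the error is at most $t_j/8$ and the size is at most $CW^2\log^3n\le Ct_j^{-\zeta}a_j^3$. The widths are at most $C\sqrt N\le p_n/2$.

For $j\ge1$ we get $\|G_j-G_{j-1}\|_\infty\le5t_j/8$, and $\|G_0\|_\infty\le C_0+1\le b_0$. Placing two networks in parallel computes their difference. Since $a_{j-1}\le3a_j$, both networks in the statement have size at most $Ct_j^{-\zeta}a_j^3$, with $C\ge1$. Finally, $nt_j^{2+\zeta}=u_j^{q_*}$ and $\operatorname{pen}_j$ is nondecreasing, so
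$$\operatorname{pen}_j(\kappa)\le Ct_j^{-\zeta}a_j^3(1+q_*^2\log^2u_j)\le Ck_j.\qquad\square$$

We now record prior mass and entropy bounds.

**Lemma A.3.**

*(a) Let $G$ be an mDNN with parameters in $[-2,2]$. A prior draw $g$ with the same widths satisfies $\|g-G\|_\infty\le n^{-3}$ with probability at least $e^{-C\kappa(G)}$.*

*(b) For $j\le J$ and integers $1\le m\le n$, the set $\{f^{(j)}:S_j\le m\}$ contains a uniform $n^{-2}$-net with at most $e^{Cm}$ elements.*

*(c) $\int e^{-\lambda S_J/2}\,d\mu\le1$.*

*Proof.* An mDNN of size $\kappa$ has at most $C\kappa/\log^2n$ active parameters. Put $\bar p=\max(p_n,d)+1$. If the parameters lie in $[-n,n]$, the values in layer $l$ are bounded by $(n\bar p)^l$. If two such parameter vectors differ by at most $\eta$ in each coordinate, induction bounds the difference in layer $l$ by $l\eta(n\bar p)^l$. Thus $\eta=e^{-C\log^2n}$ guarantees an output difference of at most $n^{-3}$.

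Each active parameter falls within $\eta$ of its target with probability at least $c\eta$. This proves (a).

A parameter grid of mesh $\eta$ gives an $n^{-3}$-net with at most $e^{C\kappa}$ elements for the mDNNs of given widths. There are at most $4^V$ ordered forests with $V$ vertices. If $S_j\le m$, trees $0,\dots,j$ have at most $m$ vertices in total. Their widths form a list of positive integers with sum at most $m$, and there are at most $2^m$ such lists. Truncation is 1-Lipschitz, so the errors at the vertices add up to at most $mn^{-3}\le n^{-2}$. Multiplying these counts proves (b).

For (c), the integral is at most $\sum_{V\ge1}(4\vartheta)^V$, where
$$\vartheta=\Big(\sum_{s\ge1}e^{-\lambda s^2\log^2n/2}\Big)^{L_n}\le\frac18$$
for large $n$. $\square$

For $1\le j\le j_*$, define the part of $f^{(j)}$ that lies outside a band around $G_{j-1}$:
$$r_j=f^{(j)}-G_{j-1}-T_{t_j}\big(f^{(j)}-G_{j-1}\big).\tag{A.3}$$
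It depends only on trees $0,\dots,j$. The last lemma is a likelihood ratio bound of the kind used by Wong and Shen (1995).

**Lemma A.4.** *The following hold on an event $E_n$ whose probability tends to one.*

*(i) If $\|g\|_\infty,\|g'\|_\infty\le2\log n$ and $\|g-g'\|_\infty\le n^{-2}$, then $|\ell_n(g)-\ell_n(g')|\le1$.*

*(ii) $\ell_n(G_{j_*})-\ell_n(f_0)\ge-CN$.*

*(iii) Every $w$ with $S_J\le n$ satisfies $\ell_n(f)-\ell_n(f_0)\le CS_J$ and, for $1\le j\le j_*$,*
$$\ell_n(f_0+r_j)-\ell_n(f_0)\le CS_j-cn\int\min(r_j^2,1)\,dP_X .$$

*Proof.* In classification, each summand of $\ell_n$ is 1-Lipschitz. In regression, on the event $\sum_i(Y_i-f_0(X_i))^2\le2n\sigma_0^2$, the difference in (i) is at most $Cn^{-1}\log n$. This proves (i).

Since $\|G_{j_*}-f_0\|_\infty\le\varepsilon_n/2$, each summand in (ii) has mean at least $-C\varepsilon_n^2$ and variance at most $C\varepsilon_n^2$. Chebyshev's inequality gives (ii) with probability at least $1-C/N$.

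For (iii), the Hellinger affinity between the response laws with parameters $z$ and $z+r$, where $|z|\le C_0$, is at most $1-c\min(r^2,1)$. In regression this holds because the affinity equals $e^{-r^2/(8\sigma_0^2)}$. In classification it follows from $|\phi(z+r)-\phi(z)|\ge\phi'(C_0+1)\min(|r|,1)$. For a fixed function $r$, Markov's inequality applied to the square root of the likelihood ratio therefore gives
$$\mathbb P_0^n\Big(\ell_n(f_0+r)-\ell_n(f_0)>2y-2cn\int\min(r^2,1)\,dP_X\Big)\le e^{-y}.$$

For each integer $m\in[\log^3n,n]$, apply this to the functions (A.3) formed from the nets of Lemma A.3(b). Apply it also to $r=f-f_0$, with $f$ in the net for $j=J$. Take $y=(C+1)m$, where $C$ is the constant of that lemma. The total failure probability is at most $(J+1)\sum_{m\ge\log^3n}e^{-m}\to0$.

For general $w$, use $m=\lceil S_j\rceil\le2S_j$ and the nearest net element. The map $f^{(j)}\mapsto r_j$ is 1-Lipschitz in the uniform norm. By (i), this replacement changes each side of the required inequalities by a bounded amount, which $CS_j$ absorbs. $\square$

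### A.3. Proof of Theorem 4.1

The first step bounds the total size of the forest and localizes the variance. The second relates the sizes at adjacent scales. The third iterates this relation to prove (c). The last deduces (a) and (b).

Put
$$\psi(w)=e^{-\lambda\operatorname{Pen}(w)}\,\mathcal L(w)\,e^{-\ell_n(f_0)},\qquad Z=\int\psi\,d\mu .$$
The posterior has density $\psi/Z$ with respect to $\mu$.

**Step 1.** We begin with the prior mass argument of Ghosal et al. (2000). Consider forests of single-vertex trees. For $i\le j_*$, let vertex $i$ have the widths of the network $G_i-G_{i-1}$ and be within $n^{-3}$ of it. For $i>j_*$, let it have all widths equal to one and be within $n^{-3}$ of zero.

Such a forest satisfies $\|f-G_{j_*}\|_\infty\le n^{-2}$. By Lemmas A.2 and A.3 and (A.1), its penalty is at most $CN+C\log^6n\le CN$, and these forests have $\mu$-measure at least $e^{-CN}$.

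In regression, also restrict $\sigma^2$ to $[\sigma_0^2,(1+1/n)\sigma_0^2]$. This interval has prior mass at least $c/n$, and on it $\log\mathcal L(w)\ge\ell_n(f)-1/2$. Lemma A.4(i) and (ii) now give
$$Z\ge e^{-C_1N}\qquad\text{on }E_n.$$

Likelihood ratios have expectation one, and $\operatorname{Pen}\ge S_J$. Hence Lemma A.3(c) gives
$$\mathbb E_0\int_{S_J>M_0N}\psi\,d\mu\le e^{-\lambda M_0N/2}.$$
Fix $M_0\ge1$ with $\lambda M_0/2\ge C_1+1$. Since also $\int e^{-\lambda\operatorname{Pen}}d\mu\le1$, we have with posterior probability tending to one
$$S_J\le M_0N,\qquad\log\mathcal L(w)-\ell_n(f_0)\ge-(C_1+1)N.\tag{A.4}$$

In regression, put $\hat\sigma_f^2=n^{-1}\sum_i(Y_i-f(X_i))^2$ and $\chi(y)=y-1-\log y\ge0$. With probability tending to one, $|\hat\sigma_{f_0}^2-\sigma_0^2|\le\varepsilon_n$. The first part of (A.4) and Lemma A.4(iii) give $\hat\sigma_f^2\ge\hat\sigma_{f_0}^2-C\varepsilon_n^2$. The second part reads
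$$\log\frac{\hat\sigma_f^2}{\hat\sigma_{f_0}^2}+\chi\Big(\frac{\hat\sigma_f^2}{\sigma^2}\Big)\le\chi\Big(\frac{\hat\sigma_{f_0}^2}{\sigma_0^2}\Big)+2(C_1+1)\varepsilon_n^2\le C\varepsilon_n^2 .$$
Together they imply
$$|\hat\sigma_f^2-\hat\sigma_{f_0}^2|\le C\varepsilon_n^2,\qquad|\sigma^2-\sigma_0^2|\le C\varepsilon_n.\tag{A.5}$$

Let $\tau=\sigma_0^2/\sigma^2$ in regression and $\tau=1$ in classification. We have shown that
$$\mathcal A=\{w:S_J\le M_0N,\ 1/2\le\tau\le2\}$$
has posterior probability tending to one.

**Step 2.** Work on $E_n$. Fix $j\ge1$ with $u_j^2\ge M_0$, and put $\gamma_j=\log(u_j^2/M_0)$.

Draw independent mDNNs $\mathbf g=(g_0,\dots,g_j)$ from the prior, given the widths of the respective targets
$$G_0-G_{-1},\ \dots,\ G_{j-1}-G_{j-2},\ -G_{j-1}.$$
Let $\nu$ be their law. Let $\mathcal G$ be the event that each is within $n^{-3}$ of its target. By Lemmas A.2 and A.3 and (A.1), $\nu(\mathcal G)\ge e^{-Ck_j}$.

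From $(w,\mathbf g)$ we build a new parameter $w'$:

- For $i<j$, the new tree $i$ is a single vertex carrying $g_i$.
- The new tree $j$ has a root carrying $g_j$. The old trees $0,\dots,j$ are attached to this root as its children, in that order.
- Trees $j+1,\dots,J$ and the variance are unchanged.

The map $(w,\mathbf g)\mapsto w'$ is injective and only relabels vertices. It therefore carries $\mu\otimes\nu$ to the restriction of $\mu$ to its range, and
$$Z\ge\int_{\mathcal A}\int_{\mathcal G}\psi(w')\,\nu(d\mathbf g)\,\mu(dw).\tag{A.6}$$
We compare $\psi(w')$ with $\psi(w)$ for $w\in\mathcal A$ and $\mathbf g\in\mathcal G$.

*The penalty.* By subadditivity, Lemma A.2 and (A.1), the new trees $0,\dots,j$ have total penalty at most $Ck_j+\sum_{i\le j}\operatorname{pen}_j(K_i)$. On $\mathcal A$ we have $nt_j^2/K_i\ge u_j^2/M_0\ge1$. Thus (A.2) gives
$$\operatorname{Pen}(w')\le\operatorname{Pen}(w)+Ck_j-\gamma_jS_{j-1}.\tag{A.7}$$

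*The likelihood.* The output of $w'$ is
$$f'=\sum_{i<j}T_{b_i}(g_i)+T_{t_j}\big(g_j+f^{(j)}\big)+\big(f-f^{(j)}\big).$$
Since $\|G_i-G_{i-1}\|_\infty\le b_i$, this function is within $(j+1)n^{-3}\le n^{-2}$ of
$$\bar f=G_{j-1}+T_{t_j}\big(f^{(j)}-G_{j-1}\big)+\big(f-f^{(j)}\big)=f-r_j .$$
Recall that $|G_{j-1}-f_0|\le t_j/2$ and $|f-f^{(j)}|\le t_j/3$. Where $r_j\ne0$, the truncated term in $\bar f$ equals $t_j\operatorname{sign}(r_j)$. Consequently, everywhere on $\mathcal X$,
$$(\bar f-f_0)\,r_j\ge0,\qquad|\bar f-f_0|\le2t_j.\tag{A.8}$$

A concave function $\varphi$ satisfies $\varphi(z+r)-\varphi(z)\le\varphi(z_0+r)-\varphi(z_0)$ whenever $(z-z_0)r\ge0$. The first part of (A.8) therefore gives
$$\ell_n(f)-\ell_n(\bar f)\le\ell_n(f_0+r_j)-\ell_n(f_0).$$
The right side no longer involves the trees beyond $j$.

The second part of (A.8) shows that $|r_j|>t_j$ wherever $|f-f_0|>3t_j$. Hence
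$$\int\min(r_j^2,1)\,dP_X\ge D_j:=t_j^2\,P_X(|f-f_0|>3t_j).$$
By Lemma A.4(i) and (iii), and because $1/2\le\tau\le2$,
$$\log\mathcal L(w)-\log\mathcal L(w')=\tau\{\ell_n(f)-\ell_n(f')\}\le CS_j-c_2nD_j\tag{A.9}$$
for a constant $c_2>0$.

Substitute (A.7) and (A.9) into (A.6) and divide by $Z$. This gives
$$\int_{\mathcal A}\exp\big(\lambda\gamma_jS_{j-1}+c_2nD_j-CS_j\big)\,\Pi_n(dw\mid\mathcal D^{(n)})\le e^{Ck_j}.$$
By Markov's inequality there is a constant $C_2$, independent of $j$, such that
$$\lambda\gamma_jS_{j-1}+c_2nD_j\le C_2(S_j+k_j)\tag{A.10}$$
holds on $\mathcal A$ outside a set of posterior probability at most $e^{-k_j}$. These probabilities sum to at most $Je^{-c\log^5n}\to0$. So, with posterior probability tending to one, $w\in\mathcal A$ and (A.10) holds for all $j\ge1$ with $u_j^2\ge M_0$.

**Step 3.** Fix such a $w$. Define the constant $U$ by
$$\lambda\log(U^2/M_0)=2\cdot4^\zeta C_2 .$$
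Let $j_0$ be the largest $j$ with $u_j\ge U$, and put $B=M_0(4U)^\zeta\ge1$. We claim that
$$S_j\le Bk_j\qquad\text{for }0\le j\le j_0.\tag{A.11}$$

Since $u_{j_0}<4U$, we have $k_{j_0}\ge t_{j_0}^{-\zeta}\ge(4U)^{-\zeta}N$. The case $j=j_0$ thus follows from $S_J\le M_0N$. If (A.11) holds at some $j$ with $1\le j\le j_0$, then (A.10) and (A.1) give
$$S_{j-1}\le\frac{2BC_2k_j}{2\cdot4^\zeta C_2}\le Bk_{j-1}.$$
This proves the claim by downward induction.

Using (A.10) once more, we get $nD_j\le Ck_j$, that is,
$$P_X(|f-f_0|>3t_j)\le Cu_j^{-q_*}\log^5(eu_j)\qquad\text{for }1\le j\le j_0.$$
If $12U\le u\le\varepsilon_n^{-1}$, some $j$ in this range satisfies $3u_j\le u\le12u_j$, and (5) follows. For $1\le u\le12U$, (5) holds as soon as $M\ge(12U)^{q_*}$. This proves (c).

**Step 4.** We always have $\|f-f_0\|_\infty\le2\log n$. At $u=\varepsilon_n^{-1}$, (5) gives $P_X(|f-f_0|>1)\le Cn^{-1}\log^5n$. Integrating the tail yields
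$$\|f-f_0\|_{q,P_X}^q\le\varepsilon_n^q\Big\{1+Mq\int_1^{1/\varepsilon_n}u^{q-q_*-1}\log^5(eu)\,du\Big\}+\frac{C(\log n)^{q+5}}n.\tag{A.12}$$
For $q<q_*$ the integral is bounded and the last term is $o(\varepsilon_n^q)$. This proves (a).

For (b), choose a compact neighbourhood $I\subset(0,\infty)$ of $\sigma_0^2$ on which $\pi$ lies between positive constants. Given the network, the posterior density of $\sigma^2$ at $y$ is proportional to
$$\pi(y)\exp\{-n\chi(\hat\sigma_f^2/y)/2\}.$$
Suppose that $f$ satisfies the first bound in (A.5). On $I$, the quantity $\chi(\hat\sigma_f^2/y)$ then lies between two constant multiples of $(y-\hat\sigma_f^2)^2$. The normalizing constant is therefore at least $cn^{-1/2}$, and the conditional probability of
$$\{\sigma^2\in I,\ |\sigma^2-\hat\sigma_f^2|>zn^{-1/2}\}$$
is at most $Ce^{-cz^2}$. Take $z=M_n/2$. Combining this with (A.5) and $\hat\sigma_{f_0}^2-\sigma_0^2=O_{\mathbb P}(n^{-1/2})$ proves (b). $\square$

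### A.4. Proof of Corollary 4.2

Part (a) follows from (A.12): for $q\ge q_*$, the first term there is at most $Cn^{-1}\log^6n$.

For (b), put $y=\{\Lambda\log^5(e\Lambda)\}^{1/q_*}\ge1$. Integrate the tail above $y\varepsilon_n$, using $Q\le\Lambda P_X$ and (5). This gives
$$\|f-f_0\|_{2,Q}^2\le y^2\varepsilon_n^2+C\Lambda\varepsilon_n^2\,y^{2-q_*}\log^5(ey)+C\Lambda n^{-1}\log^7n .$$
The second term is at most $Cy^2\varepsilon_n^2$ by the choice of $y$. So is the third, because $\Lambda/n\le n^{-\delta}$ and $q_*>2$. $\square$

### A.5. Proof of Theorem 4.3

The lemmas, Steps 1–3 and (A.12) were proved for both models, and Section A.4 uses only (5) and the bound on $\|f-f_0\|_\infty$. Since $\phi$ is 1-Lipschitz, the first assertion follows.

The excess risk is the integral of $|2\phi(f_0)-1|\le\min(1,|f_0|)$ over the set where $\mathbb I(f>0)\ne\mathbb I(f_0>0)$. On this set $|f_0|\le|f-f_0|$. For $\varepsilon_n\le t\le1$, the margin condition and (5) bound the excess risk by
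$$C_\alpha t^{1+\alpha}+\int_{|f-f_0|>t}\min(1,|f-f_0|)\,dP_X\le C_\alpha t^{1+\alpha}+Ct^{1-q_*}\frac{\log^5n}n .$$
Take $t=(n^{-1}\log^5n)^{1/(q_*+\alpha)}$. $\square$

### A.6. Proof of Theorem 4.4

Divide the first inequality of (A.4) by $\log^2n$. $\square$

### A.7. Proof of Theorem 4.5

We use Assouad's method. Put $t=u\varepsilon_n\le1$ and $m=\lfloor t^{-1/\beta}\rfloor$. Split $\mathcal X$ into $m^d$ equal cubes with centres $x_k$. Let $P_X$ give mass $1/(nt^2)$ to each centre and put the remaining mass at a corner of $\mathcal X$. The total mass of the centres lies in $[2^{-d}u^{-q_*},u^{-q_*}]$, so this is a probability measure.

Fix a smooth function $\Psi$ with compact support in $(-1,1)^d$ and $\Psi(0)=1$. For $\omega\in\{-1,1\}^{m^d}$ put
$$f_\omega(x)=c_3t\sum_k\omega_k\Psi(m(x-x_k)).$$
Since $tm^\beta\le1$, these functions lie in $\mathcal H_d^\beta(R)$ when $c_3$ is small.

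If two sign vectors differ in one coordinate, the Kullback–Leibler divergence between the corresponding sample laws is at most $n\cdot(nt^2)^{-1}\cdot C(c_3t)^2$. This is at most $1/2$ for small $c_3$. By Pinsker's inequality, the total variation distance is then at most $1/2$.

Draw $\omega$ uniformly. For each $k$, the sign of $\hat f(x_k)$ differs from $\omega_k$ with probability at least $1/4$. The fraction of wrong signs lies in $[0,1]$ and has mean at least $1/4$, so it is at least $1/8$ with probability at least $1/7$. On that event,
$$P_X\big(|\hat f-f_\omega|\ge c_3t\big)\ge2^{-d-3}u^{-q_*}.$$
Some fixed $\omega$ attains at least this average probability. $\square$

## B. Theoretical results for hierarchical composition functions

Following Kohler and Langer (2021), let $\mathcal P$ be a finite set of pairs $(\beta',d')$. Call $f_0$ a *hierarchical composition* if it is obtained from the coordinate functions by finitely many operations
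$$(f_1,\dots,f_{d'})\mapsto H(f_1,\dots,f_{d'}),$$
where each $H:\mathbb R^{d'}\to\mathbb R$ is Lipschitz and $\beta'$-Hölder on every bounded cube, with $(\beta',d')\in\mathcal P$.

**Theorem B.1.** *For such an $f_0$ and the same prior, Theorems 4.1, 4.3 and 4.4 and Corollary 4.2 hold with $d/\beta$ replaced by $\zeta=\max_{(\beta',d')\in\mathcal P}d'/\beta'$. In particular, the posterior concentrates at the rate $n^{-1/(2+\zeta)}$ in $L_q(P_X)$ for every $1\le q<2+\zeta$.*

*Proof.* It suffices to check Condition A($\zeta$). For each component $H$, choose a cube $[-a,a]^{d'}$ containing the unit neighbourhood of the range of its arguments. Apply Lemma A.1 on this cube with $L=\lfloor cL_n\rfloor$, rescaling as described after that lemma. Each error is at most $C(W^2L_n^2\log W)^{-1/\zeta}$.

Connect the component networks through layers $(\rho(z),\rho(-z))$, which also carry intermediate values forward. The parameters stay in $[-1,1]$, and the widths are at most $CW$. For small $c$ the depth is at most $L_n$, and it can be padded to $L_n$.

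We argue by induction over the finitely many operations. For large $n$, the approximate arguments stay inside the chosen cubes. Since each $H$ is Lipschitz there, the total error is at most $C(W^2L_n^2\log W)^{-1/\zeta}$. $\square$
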